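\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ls}{L_{\mathrm{SNIS}}}
\newcommand{\pB}{p_t^{\mathcal{B}}}

\title{Error Bounds for Importance Weighted Score Matching\\ from a Single Ratio Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weighted score matching trains a diffusion sampler with a loss that contains two nested Monte Carlo approximations. The main theoretical result of Wang et al.\ (2025) bounds the bias and mean squared error of this loss. Their proof uses a concentration argument for the inner approximation and a quoted importance sampling theorem for the outer one. We give a self-contained proof of about one page, in which a classical identity for ratio estimators handles both. No tail bound or lower bound on a random denominator is needed. When the energy has a bounded gradient, as in the original analysis of the score, two of the four assumptions become redundant, and the error due to $L$ inner samples improves from $O(L^{-1/2})$ to $O(L^{-1})$. The original proof presupposes that the estimated weights are valid importance weights, and we make this hypothesis explicit. Separately, we show that doing so loses no case: for the plug-in weights of the original paper, the stated assumptions never hold together.
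\end{abstract}

\section{Introduction}

Many distributions in statistical physics and Bayesian inference are known only through an energy, $\pi\propto e^{-E}$. A diffusion sampler for such a target must learn the scores of the noised marginals $p_t$ without samples from $\pi$. Iterated denoising energy matching \cite{idem} does this by regressing on a Monte Carlo estimate of the score. Wang, Zhang, Cui, Zhao, Guan and Yu \cite{wang} add self-normalized importance sampling (SNIS), so that the regression error is averaged under $p_t$ rather than under a proposal.

Their main theoretical result \cite[Proposition~3]{wang} bounds the bias and mean squared error (MSE) of the resulting loss. Its proof has two separate ingredients. The first is a bound for the score estimator \cite[Proposition~2]{wang}. This is obtained from sub-Gaussian estimates, two Hoeffding inequalities, a lower bound for the denominator on a good event, and a conversion of tails into moments. The second is the SNIS theorem of Agapiou et al.\ \cite[Theorem~2.1]{agapiou}. The shortest earlier route known to us replaces that citation by its textbook proof \cite{sst,sa}, which leaves the concentration argument in place.

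In this work, we remove the concentration argument. The score estimator and the loss are both ratios $\sum_iW_iY_i/\sum_iW_i$. The textbook computation for such a ratio works for random vectors $Y_i$, and it needs only a bound on their second moments given the weights. In this form it applies to the score, where $Y_i$ is a gradient, and to the loss, where $Y_i$ is a noisy squared error. Expanding two squares then finishes the proof. The ratio identity itself is not new. Our contribution is to show that it suffices for the whole theorem.

The complete proof occupies Appendices~\ref{app:ratio}--\ref{app:loss} and invokes no result from \cite{wang} or \cite{agapiou}. Section~\ref{sec:scope} examines the hypotheses and is not used in that proof.

\section{Background}

\textbf{Problem Setup.}
Let $E:\R^d\to\R$ be differentiable, with $Z=\int e^{-E}<\infty$. Fix a time $t>0$ of the variance exploding diffusion, with noise level $\sigma>0$, and a model score $s_\theta:\R^d\to\R^d$. For $\eps\sim\mathcal N(0,I)$, the noised marginal, its score and the target loss are
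\[
p_t(x)=Z^{-1}\E\,e^{-E(x+\sigma\eps)},\qquad s^*=\nabla\log p_t,\qquad
L^*=\E_{x\sim p_t}\|s_\theta(x)-s^*(x)\|^2 .
\]

\textbf{Score Estimation.}
With independent copies $\eps_1,\dots,\eps_L$ of $\eps$, put
\begin{equation}\label{eq:score}
N_L(x)=\frac1L\sum_{i=1}^Le^{-E(x+\sigma\eps_i)},\qquad
S_L(x)=\nabla\log N_L(x)
=-\frac{\sum_ie^{-E(x+\sigma\eps_i)}\nabla E(x+\sigma\eps_i)}{\sum_ie^{-E(x+\sigma\eps_i)}} .
\end{equation}

\textbf{Importance Sampling.}
Let $q$ be any positive probability density. In \cite{wang} it is $\pB=p_0^{\mathcal B}*\mathcal N(0,\sigma^2I)$, where $p_0^{\mathcal B}$ is the law of a replay buffer. Draw $x\sim q$. Given $x$, draw a weight $\tilde w>0$ and the estimate $S_L(x)$ independently, and set $\ell=\|s_\theta(x)-S_L(x)\|^2$. (Appendix~\ref{app:reuse} treats weights that share their samples with $S_L$.) From $S$ independent copies of $(x,\tilde w,\ell)$, form
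\[
\Ls=\frac{\sum_{i=1}^S\tilde w_i\ell_i}{\sum_{i=1}^S\tilde w_i}.
\]

\textbf{Assumptions.}
Conditions A1--A4 are those of \cite{wang}. The bounds $C_1$, $C_2$ and $c$ do not depend on $L$.
\begin{itemize}
\item[A0.] $\E[\tilde w\mid x]$ is a constant multiple of $p_t(x)/q(x)$.
\item[A1.] $m(x):=\E[\ell\mid x]\le C_1$ for all $x$.
\item[A2.] $\|s_\theta(x)-s^*(x)\|\le C_2$ for all $x$.
\item[A3.] $\E\tilde w^2<\infty$. We write $V=\E\tilde w^2/(\E\tilde w)^2$.
\item[A4.] $\E\|S_L(x)-s^*(x)\|^2\le c(x)^2/L$, where $c\ge0$ and $\bar c_j:=\E_{p_t}c^j<\infty$ for $j=1,2$.
\end{itemize}
Condition A0 is not numbered in \cite{wang}, whose proof instead assumes that \cite[Theorem~2.1]{agapiou} is applicable to the estimated weights. The target in that theorem is the sampling law tilted by the weight, and its $x$-marginal is $p_t$ exactly when A0 holds. Condition A4 is drawn in \cite{wang} from the score bound, for which $E$ is assumed bounded below and $\nabla E$ bounded and Lipschitz.

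\textbf{The Bounds to Be Proved.}
Proposition~3 of \cite{wang} asserts that there are constants $K_1,K_2,K_3$, independent of $S$ and $L$, such that, with $F=K_2/\sqrt L+K_3/L$,
\begin{equation}\label{eq:goal}
|\E\Ls-L^*|\le\frac{K_1V}{S}+F,\qquad
\E(\Ls-L^*)^2\le\frac{K_1^2V}{36S}+F\Big(\frac{2K_1V}{S}+F\Big).
\end{equation}

\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\|X\|_2=(\E\|X\|^2)^{1/2}$ for a random vector $X$.

\section{Methods}

We first state the ratio bound (Section~\ref{sec:ratio}). We then apply it to the score (Section~\ref{sec:score}) and to the loss (Section~\ref{sec:loss}). Finally, we discuss which weights satisfy the assumptions (Section~\ref{sec:scope}).

\subsection{The Common Tool: A Ratio Bound with Conditional Moments}\label{sec:ratio}

The following is the SNIS bound of \cite{sst,sa}, with a bounded test function replaced by a random vector.

\begin{proposition}\label{prop:ratio}
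Let $(W_i,Y_i)_{i=1}^n$ be independent copies of $(W,Y)\in(0,\infty)\times\R^k$. Suppose that $\E W=1$, $\E W^2\le v$ and $\E[\|Y\|^2\mid W]\le C^2$. Then $R=\sum_iW_iY_i/\sum_iW_i$ and $\mu=\E[WY]$ satisfy
\[
\E\|R-\mu\|^2\le\frac{4C^2v}{n},\qquad \|\E R-\mu\|\le\frac{2Cv}{n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ratio}. A small denominator causes no difficulty, because $R$ is always a convex combination of the $Y_i$.

\subsection{The Inner Ratio: Estimating the Score}\label{sec:score}

By \eqref{eq:score}, $S_L$ is such a ratio with $Y=-\nabla E(x+\sigma\eps)$.

\begin{proposition}\label{prop:score}
Suppose that $\|\nabla E\|\le G$, and let $\rho=\E e^{2G\sigma\|\eps\|}/(\E e^{-G\sigma\|\eps\|})^2<\infty$. For all $x$ and all $L\ge1$, both $S_L(x)$ and $s^*(x)$ have norm at most $G$, and
\[
\E\|S_L(x)-s^*(x)\|^2\le\frac{4G^2\rho}{L},\qquad
\|\E S_L(x)-s^*(x)\|\le\frac{2G\rho}{L}.
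\]
\end{proposition}

The proof is in Appendix~\ref{app:score}. The MSE dominates both the variance and the squared bias, so the first inequality already contains \cite[Proposition~2]{wang}. The constant $c=2G\sqrt\rho$ is now independent of $x$. Neither a lower bound on $E$ nor Lipschitz continuity of $\nabla E$ is used.

\subsection{The Outer Ratio: Estimating the Loss}\label{sec:loss}

The loss is a ratio with $Y=\ell$. Write $C_1'=\sup_{x,L}\E[\ell^2\mid x]^{1/2}\in[0,\infty]$.

\begin{proposition}[Main result]\label{prop:loss}
\leavevmode
\begin{itemize}
\item[(i)] Assume A0--A4, and let $F=2C_2\bar c_1/\sqrt L+\bar c_2/L$. For all $S,L\ge1$,
\begin{equation}\label{eq:main}
|\E\Ls-L^*|\le\frac{2C_1V}{S}+F,\qquad
\E(\Ls-L^*)^2\le\frac{4(C_1')^2V}{S}+F\Big(\frac{4C_1V}{S}+F\Big).
\end{equation}
\item[(ii)] Assume only A0, A2, A3 and $\|\nabla E\|\le G$. Then $\ell\le(C_2+2G)^2$, so A1 holds and $C_1'$ is finite. Condition A4 holds as well, and \eqref{eq:goal} is valid with
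\[
K_1=12(C_2+2G)^2,\qquad K_2=0,\qquad K_3=4G(C_2+G)\rho .
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:loss}. Part (ii) gives the asserted bounds under a subset of the original hypotheses, with a better rate in $L$.

\textbf{On the Constants.}
The proof in \cite{wang} ends with $K_1=12C_1$, $K_2=2C_2\bar c_1$ and $K_3=\bar c_2$. Part (i) has the same $K_2$ and $K_3$, and it improves $12C_1$ to $2C_1$ in the bias. For the MSE, \cite{wang} applies a theorem on bounded test functions with the bound $C_1$. That step needs $\ell\le C_1$ almost surely, whereas A1 bounds only the conditional mean of $\ell$. If $\ell\le C_1$, then $C_1'\le C_1$, and \eqref{eq:main} gives \eqref{eq:goal} with exactly the original constants. In general $C_1'$ cannot be replaced by $C_1$, as Appendix~\ref{app:example} shows.

\subsection{The Scope of the Assumptions: Which Weights Qualify}\label{sec:scope}

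\textbf{Exact Denominators.}
Condition A0 holds for $\tilde w=N_K(x)/q(x)$, for any $K\ge1$. Condition A3 can be secured with a defensive mixture \cite{hesterberg}. For example, take $E(x)=\sqrt{1+\|x\|^2}$, a bounded $s_\theta$, and $q=\frac12(\pB+h)$ with $h\propto(1+\|x\|)^{-d-1}$. Then $V\le\rho\int p_t^2/q<\infty$, since $p_t$ is bounded and has all moments. Thus Proposition~\ref{prop:loss}(ii) applies.

\textbf{Plug-in Denominators.}
The weights written in \cite{wang} are $N_K(x)/D_M(x)$, where
\[
D_M(x)=\frac1M\sum_{j=1}^M\mathcal N(x;z_j,\sigma^2I)
\]
and the $z_j$ are fresh independent draws from $p_0^{\mathcal B}$. The reciprocal of an unbiased estimate is generally biased, so A0 might seem to exclude cases of the original statement. The next proposition shows that there are no such cases.

\begin{proposition}\label{prop:scope}
Let $q=\pB$, and suppose that A1 and A2 hold for some $L$. Then $\E\tilde w^2=\infty$ for $\tilde w=N_K/D_M$, for every buffer law and all $K,M\ge1$. The same is true of $\tilde w=N_K/\pB$ if the buffer law has bounded support.
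\end{proposition}

The proof is in Appendix~\ref{app:scope}. Both readings of the original statement are therefore settled. For the literal plug-in weights, A1--A3 are incompatible and the statement holds vacuously. For valid importance weights, which its proof presupposes, it is Proposition~\ref{prop:loss}.

\section{Related Works}

The closest work is \cite{wang}, from which we keep the statement and the splitting of the error at $\E_{p_t}m$. Agapiou et al.\ \cite{agapiou} bound the bias and MSE of SNIS by the second moment of the weight. Our proof of Proposition~\ref{prop:ratio} follows the argument for bounded scalar functions given by Sanz-Alonso, Stuart and Taeb \cite[Theorem~5.4]{sst}; see also \cite[Theorem~3.5]{sa}. The underlying decomposition is standard in particle filtering \cite{crisan}, and the expression of the bias of a ratio as a covariance goes back to Hartley and Ross \cite{hartley}. Importance sampling with noisy weights is studied in \cite{llorente}.

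The estimator $S_L$ and its analysis by concentration come from Akhound-Sadegh et al.\ \cite{idem}, and its self-normalized form is well known. Vacher, Chehab and Korba \cite{vacher} bound the MSE of a related gradient-free score estimator. They also exploit self-normalization, but they split on a good event for the numerator and denominator. Their assumptions cover Gaussian mixtures, which a bounded gradient does not.

\section{Conclusions and Limitations}

The bias and MSE bounds for importance weighted score matching follow from one ratio identity, applied at both levels of sampling. The argument holds for all sample sizes and improves the dependence on $L$.

The limitations are inherited from the statement. By Proposition~\ref{prop:scope}, the uniform bounds A1 and A2 rule out weights of finite variance when the proposal is a finite noised buffer alone. Bounds for that setting need different hypotheses, and we do not provide them. Also, like \cite[Proposition~3]{wang}, our result concerns independent draws from the proposal. It does not cover the training variant that normalizes the weights separately for each buffer point.

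\appendix

\section{Proof Collections}

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}
\begin{proof}
Put $A=\frac1n\sum_iW_iY_i-\mu$ and $B=1-\frac1n\sum_iW_i$. Since $(1-B)R=A+\mu$,
\begin{equation}\label{eq:identity}
R-\mu=A+BR .
\end{equation}
Both $A$ and $B$ are averages of $n$ independent centered terms. Hence $\E\|A\|^2\le\E[W^2\|Y\|^2]/n\le C^2v/n$ and $\E B^2\le v/n$. Given the weights, $R$ is a fixed convex combination of the $Y_i$, so $\E[\|R\|^2\mid W_1,\dots,W_n]\le C^2$ by convexity. As $B$ is a function of the weights,
\[
\|R-\mu\|_2\le\|A\|_2+C\|B\|_2\le2C\sqrt{v/n}.
\]
Now take expectations in \eqref{eq:identity}. Since $\E A=0$ and $\E B=0$, Cauchy--Schwarz gives
\[
\|\E R-\mu\|=\|\E[B(R-\mu)]\|\le\|B\|_2\,\|R-\mu\|_2\le2Cv/n.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}\label{app:score}
\begin{proof}
Fix $x$, and set
\[
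U=\frac{e^{-E(x+\sigma\eps)}}{Zp_t(x)},\qquad Y=-\nabla E(x+\sigma\eps).
\]
Then $\E U=1$ and $\|Y\|\le G$. The bound $|E(x+\sigma\eps)-E(x)|\le G\sigma\|\eps\|$, used in the numerator and the denominator of $U$, gives $\E U^2\le\rho$. It also dominates $\|\nabla_xe^{-E(x+\sigma\eps)}\|$ by a multiple of $e^{G\sigma\|\eps\|}$, locally uniformly in $x$. We may therefore differentiate $p_t$ under the expectation, which gives $s^*(x)=\E[UY]$. By \eqref{eq:score}, $S_L(x)=\sum_iU_iY_i/\sum_iU_i$. Both vectors are averages of $Y$, so they have norm at most $G$. Apply Proposition~\ref{prop:ratio} to $(U,Y)$ with $(n,v,C)=(L,\rho,G)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
\begin{proof}
(i) Let $W=\tilde w/\E\tilde w$. Then $\E W^2=V$, and $\E[W\mid x]=p_t(x)/q(x)$ by A0. Since $W$ and $\ell$ are independent given $x$,
\[
\mu:=\E[W\ell]=\E[Wm(x)]=\E_{p_t}m,\qquad \E[\ell^2\mid W]\le(C_1')^2 .
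\]
For the same reason, replacing each $\ell_i$ by $m(x_i)$ leaves $\E\Ls$ unchanged. Proposition~\ref{prop:ratio}, with $Y=m(x)$ for the bias and $Y=\ell$ for the MSE, gives
\begin{equation}\label{eq:outer}
|\E\Ls-\mu|\le\frac{2C_1V}{S},\qquad \E(\Ls-\mu)^2\le\frac{4(C_1')^2V}{S}.
\end{equation}
For fixed $x$, put $a=s_\theta(x)-s^*(x)$ and $\xi=S_L(x)-s^*(x)$. Expanding $\ell=\|a-\xi\|^2$ gives
\begin{equation}\label{eq:inner}
\big|m(x)-\|a\|^2\big|\le2C_2\|\E\xi\|+\E\|\xi\|^2 .
\end{equation}
By A4, the right side is at most $2C_2c(x)/\sqrt L+c(x)^2/L$. Integrating against $p_t$ yields $|\mu-L^*|\le F$. Together with \eqref{eq:outer}, this proves the bias bound. The MSE bound follows from
\[
\E(\Ls-L^*)^2=\E(\Ls-\mu)^2+2(\mu-L^*)(\E\Ls-\mu)+(\mu-L^*)^2 .
\]

(ii) Proposition~\ref{prop:score} gives A4 and $\|\xi\|\le2G$. Hence $\ell\le(C_2+2G)^2$. We take this value for $C_1$, and then $C_1'\le C_1$. The same proposition bounds the right side of \eqref{eq:inner} by $4G(C_2+G)\rho/L$, which may therefore serve as $F$.
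\end{proof}

This completes the proof of the main result.

\section{Details on the Assumptions}

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}
\begin{proof}
\textit{A lower bound on $p_t$.} We claim that
\begin{equation}\label{eq:tail}
p_t(x)\ge\exp\Big(-\frac{\|x\|^2}{8\sigma^2}-O(1+\|x\|)\Big).
\end{equation}
If $\nabla E$ is bounded, this is immediate, since $\nabla\log p_t$ is then bounded. In general, let $H(y)=\log\big(N_L(y)/(Zp_t(y))\big)$, with the same $\eps_i$ for every $y$. Then $\nabla H=S_L-s^*$, so $\E\|\nabla H(y)\|\le\sqrt{C_1}+C_2$ by A1 and A2. An everywhere differentiable function on an interval, with integrable derivative, is the integral of that derivative \cite[Theorem~7.21]{rudin}. Integration along a segment thus gives $\E|H(y)-H(0)|\le(\sqrt{C_1}+C_2)\|y\|$. As $H(0)$ is finite almost surely, Markov's inequality provides $b>0$ such that, for every $y$,
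\[
\mathbb P\big(N_L(y)\ge\tau_y\big)\ge\tfrac12,\qquad \tau_y:=Zp_t(y)e^{-b(1+\|y\|)} .
\]
The density of $\mathcal N(y,\sigma^2I)^{\otimes L}$ with respect to $\mathcal N(x,\sigma^2I)^{\otimes L}$ has second moment $e^{L\|x-y\|^2/\sigma^2}$. By Cauchy--Schwarz, $\mathbb P(N_L(x)\ge\tau_y)\ge\frac14e^{-L\|x-y\|^2/\sigma^2}$. Since $Zp_t(x)=\E N_L(x)$,
\[
p_t(x)\ge\tfrac14\,p_t(y)\exp\big(-b(1+\|y\|)-L\|x-y\|^2/\sigma^2\big).
\]
Iterating this inequality along $8L$ equal steps from $0$ to $x$ proves \eqref{eq:tail}.

\textit{The second moment of the weight.} Choose a ball to which $p_0^{\mathcal B}$ gives mass $\beta>0$. Uniformly for $z$ in this ball,
\[
\log\mathcal N(x;z,\sigma^2I)=-\frac{\|x\|^2}{2\sigma^2}+O(1+\|x\|).
\]
The right side is thus a lower bound for $\log q(x)$. It is also an upper bound for $\log D_M(x)$ when all the $z_j$ lie in the ball. That event has probability $\beta^M$ and is independent of $N_K(x)$. Using $\E N_K(x)^2\ge Z^2p_t(x)^2$ and \eqref{eq:tail}, we obtain
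\[
q(x)\,\E[\tilde w^2\mid x]\ge p_t(x)^2\exp\Big(\frac{\|x\|^2}{2\sigma^2}-O(1+\|x\|)\Big)
\ge\exp\Big(\frac{\|x\|^2}{4\sigma^2}-O(1+\|x\|)\Big),
\]
which is not integrable. If the buffer law has bounded support, take $\beta=1$. Then $\pB$ obeys the same upper bound as $D_M$, and the same computation applies.
\end{proof}

\subsection{An Example: The Role of $C_1'$}\label{app:example}

We show that A0--A4 do not imply the MSE bound in \eqref{eq:goal} with $K_1=12C_1$, $K_2=2C_2\bar c_1$ and $K_3=\bar c_2$. Take $d=\sigma=1$, $q=p_t$, $\tilde w=1$ and $s_\theta=s^*$. Then $V=1$ and $C_2=L^*=0$.

For small $\delta>0$, choose a smooth $1$-periodic function $u$ with $|u'|\le1$. Require that, in each period, $|u'|=1$ on a set of measure $\delta$ and $u'=0$ outside a set of measure $2\delta$. Let $E(x)=\delta\sqrt{1+x^2}+u(x)$. This energy is bounded below, and its derivative is bounded and Lipschitz.

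Define $U$ and $Y$ as in Appendix~\ref{app:score}. All the following estimates are uniform in $x$. Since $|E(x+\eps)-E(x)|\le\delta(2+|\eps|)$, we have $\|U-1\|_2=O(\delta)$. The density of $x+\eps$ modulo $1$ lies between two positive absolute constants. Hence $\E Y^2=O(\delta)$, and $\mathbb P(|Y|\ge1-\delta)\ge\kappa\delta$ for an absolute $\kappa>0$. As $|Y|\le2$, it follows that $\E[U^2Y^2]=O(\delta)$ and $|s^*|=O(\sqrt\delta)$. By \eqref{eq:identity},
\[
\|S_L-s^*\|_2\le\frac{\|UY\|_2+2\|U-1\|_2}{\sqrt L}=O\big(\sqrt{\delta/L}\big).
\]
So A1 and A4 hold for all $L$ with $C_1=c^2=O(\delta)$. At $S=L=1$, the proposed MSE bound is $O(\delta^2)$. The MSE itself is $\E|Y-s^*|^4\ge\kappa\delta/16$ for small $\delta$.

\subsection{Sample Reuse}\label{app:reuse}

The implementation in \cite{wang} computes the numerator of the weight from the same samples as $S_L$. Proposition~\ref{prop:loss}(ii) also holds for such weights, $\tilde w=N_L(x)/q(x)$. Indeed, $\ell\le(C_2+2G)^2$ surely, so Proposition~\ref{prop:ratio} with $Y=\ell$ gives \eqref{eq:outer}, with this constant in place of $C_1$ and $C_1'$ and with $\mu=\E[W\ell]$.

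It remains to bound $\mu-L^*$. In the notation of Appendix~\ref{app:score}, $W=\bar Up_t/q$ with $\bar U=\frac1L\sum_iU_i$. For fixed $x$, the vector $\bar U\xi=\frac1L\sum_iU_i(Y_i-s^*)$ is a centered average, and $\|\bar U\xi\|_2\le2G\sqrt{\rho/L}$. The cross term in $\bar U\|a-\xi\|^2$ therefore has mean zero, and
\[
0\le\E[\bar U\ell\mid x]-\|a\|^2=\E\langle\bar U\xi,\xi\rangle\le4G^2\rho/L
\]
by Cauchy--Schwarz and Proposition~\ref{prop:score}. Integrating against $p_t$ gives $|\mu-L^*|\le K_3/L$, and the proof ends as in Appendix~\ref{app:loss}.

\end{document}
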